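# Reliability Problem for Fixed-Ratio Compressor Stations in Stationary Pipeline Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sufficiently many compressor stations can keep the pressure in a gas network within its bounds with any prescribed probability $\alpha<1$. The model is stationary ideal gas flow with common pressure bounds. A pipe may carry several stations, and all compression ratios are fixed before the random loads are known. We assume that every pipe lies on a directed walk from an inflow node to a consumer or an inflow node.

For nondegenerate Gaussian loads, every level can be reached if and only if a directed path leads from every consumer back to an inflow node. In that case the minimal number of stations is asymptotic to $2\Gamma_\Sigma\ln\frac1{1-\alpha}$ as $\alpha\to1$, where $\Gamma_\Sigma$ is the value of an explicit finite-dimensional problem. On such networks we also find the sharp asymptotics for long pipes, for every load distribution with a density.

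On all other networks, the tolerable Gaussian fluctuation around a positive mean load tends to zero as the pipes become long, however many stations are built. A combinatorial condition decides whether the decay is polynomial or exponential. For a single pipe and an interval of positive loads, the limiting length is given in closed form.

**Keywords:** Gas Networks; Compressor Location; Probabilistic Constraints; Strong Connectivity; Recirculation

**Subject Classification:** 90B15, 90C15, 05C40.

## 1 Introduction and Motivation

Compressor stations make up for the pressure that is lost by friction. If the demand is known, enough stations carry it over any distance. Under uncertain demand this is no longer clear, because a station with a fixed ratio multiplies the pressure differences between scenarios along with the pressure itself.

Gugat, Schuster and Sokolowski [8] introduced the problem of locating such stations under a probabilistic constraint. Their problem (OPT 8) asks for the smallest number of stations that reaches a level $\alpha$. They show that it has a solution whenever it has a feasible point. In their example on a diamond graph, two stations suffice for the mean load, three are needed for $\alpha=0.8$, and at least four for $\alpha=0.9$. This suggests the question studied here: *can the level always be raised by building more stations, and how many does it take?*

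The probability that a load is feasible in a given network is studied in [6, 7], and robust operation with given compressors in [1, 13]. Robust expansion planning is treated in [12]. Monotonicity and uniqueness of stationary states go back to [13, 11], and Lemma 5 below is a version of those results. The closest work on the underlying mechanism is [2, 3]. There, a linearized transient model shows that constant ratios amplify pressure fluctuations, with exponential growth in the direction of flow. Lemma 2 is an exact stationary counterpart of that observation. The effect of cycles on variance was examined numerically in [4] and found to be ambiguous. Circulating flow is often excluded by assumption, see e.g. [5]. We are not aware of earlier results that characterize the networks on which every level can be reached, or that determine the growth of the number of stations.

It turns out that circulation is what decides the question. A pipe with many stations carries a flow that is almost proportional to its inlet pressure and almost independent of its outlet pressure. It therefore hardly responds to additional demand at its end. A pipe that carries gas *away* from the consumer does respond, since its flow decreases when the pressure at the consumer falls.

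Section 2 treats a single pipe. In Section 3 we characterize the networks that reach every level for Gaussian loads (Theorems 6 and 9) and determine the asymptotic number of stations (Theorem 11). Section 4 classifies the remaining networks by the fluctuation they tolerate over long distances (Theorem 12).

## 2 Reliability on a Single Pipe

We use the model of [8], written for the squared pressure $\psi=p^2$. Let $0<p_{\min}<p_{\max}$, and put $m=p_{\min}^2$ and $M=p_{\max}^2$.

A *design* on a pipe $[0,L]$ is a finite list of stations with locations $x_i\in[0,L]$ and factors $u_i\ge1$. A *state* $(q,\psi)$ consists of a constant flow $q\in\mathbb R$ and a profile $\psi$ with

$$\psi'=-\phi\,q|q|\quad\text{between the stations},\qquad \psi(x_i+)=u_i\,\psi(x_i-).$$

Here $\phi>0$ is the friction constant. The value $\psi(0)$ is taken before all stations and $\psi(L)$ after all stations. A state is *admissible* if $m\le\psi\le M$ everywhere, including both sides of each station. The largest admissible flow without stations is

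$$w=\sqrt{\frac{M-m}{\phi L}}.$$

### 2.1 Comparison of Two States

**Lemma 1.** *Consider a design with $n$ stations.*

(i) *The end values $\psi(0),\psi(L)$ determine a unique state, which depends continuously on them. Its flow is strictly increasing in $\psi(0)$ and strictly decreasing in $\psi(L)$.*

(ii) *There is a number $k>0$, depending only on the design, such that every admissible state satisfies*

$$-w\le q\le w\sqrt{n+1}\qquad\text{and}\qquad |q-k\,p(0)|\le\sqrt{\frac{2M}{\phi L}}.$$

*Proof.* Let $U$ be the product of all factors and $U(x)$ the product of those downstream of $x$. Then

$$\psi(L)=U\psi(0)-R\,q|q|,\qquad R=\phi\int_0^LU(x)\,dx\ge\phi L.$$

This gives (i).

The friction loss $\phi Lq|q|$ equals $\psi(0)-\psi(L)$ plus the sum of the jumps at the stations. In an admissible state each jump lies in $[0,M-m]$, which gives the first estimate in (ii). For $k=\sqrt{U/R}$ we have $\big|q|q|-k^2\psi(0)\big|=\psi(L)/R\le M/(\phi L)$. The second estimate now follows from $(x-y)^2\le2\,\big|x|x|-y|y|\big|$. $\square$

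The quotient of two profiles does not jump at a station. This is why it yields estimates that do not depend on the design.

**Lemma 2.** *Let $(q,\psi)$ be an admissible state with $q>0$, and let $(\tilde q,\tilde\psi)$ be any state of the same design. Put*

$$\theta=\frac{\tilde\psi}{\psi},\qquad \Lambda(x)=\int_0^x\frac{\phi q^2}{\psi},\qquad \omega=\frac1{e^{\Lambda(L)}-1}.$$

*Then $\theta$ is continuous and monotone, and*

$$\tilde q|\tilde q|=q^2\big[\theta(0)+\omega\,(\theta(0)-\theta(L))\big],\tag{1}$$

$$|\theta(x)-\theta(0)|\le|\theta(L)-\theta(0)|\;e^{-\phi q^2(L-x)/M}.\tag{2}$$

*Proof.* The factors cancel in $\theta$. Between the stations, for any signs of the flows,

$$\theta'=\frac{\phi}{\psi}\big(\theta\,q|q|-\tilde q|\tilde q|\big).\tag{3}$$

Hence $D=\theta q^2-\tilde q|\tilde q|$ satisfies $D'=\Lambda'D$, and so

$$q^2\big(\theta(x)-\theta(0)\big)=\big(e^{\Lambda(x)}-1\big)D(0).$$

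This shows monotonicity, and the case $x=L$ gives (1). For (2), use $(e^{\Lambda(x)}-1)/(e^{\Lambda(L)}-1)\le e^{\Lambda(x)-\Lambda(L)}$ and $\psi\le M$. $\square$

For $x>0$ let $\beta(x)=x/(e^x-1)$. This function is decreasing and smaller than $1$.

**Lemma 3.** *Let $(q,\psi)$ and $(\tilde q,\tilde\psi)$ be admissible states of one design with $\tilde\psi(0)\le\psi(0)$. Then $\tilde q-q\le2w$. If $0<q<\tilde q$, then*

$$(\tilde q-q)^2\le\tilde q^2-q^2<w^2\,\beta\big(\phi Lq^2/M\big).\tag{4}$$

*Proof.* We have $\theta(0)\le1$ and $\theta(L)\ge m/M$.

Let $0<q<\tilde q$. Then $\psi<M$ almost everywhere, so $\Lambda(L)>\phi Lq^2/M$. By (1),

$$\tilde q^2-q^2\le q^2\omega\Big(1-\frac mM\Big)<\frac{q^2(1-m/M)}{e^{\phi Lq^2/M}-1}=w^2\beta\big(\phi Lq^2/M\big).$$

If $q\le0<\tilde q$, then (3) gives $\theta'\le-\phi\tilde q^2/M$, and hence $\tilde q\le w$. Since $q\ge-w$ by Lemma 1, we obtain $\tilde q-q\le 2w$ in all cases. $\square$

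### 2.2 The Limiting Length of a Pipe

**Theorem 4.** *Let an inlet pressure $p_0\in[p_{\min},p_{\max}]$ and loads $0<b_1<b_2$ be given. A design whose states are admissible for all flows in $[b_1,b_2]$ exists if and only if*

$$L<L^*(b_1,b_2):=\frac{M}{\phi b_1^2}\,\ln\frac{b_2^2-\frac mM b_1^2}{b_2^2-b_1^2}=\frac M\phi\int_{m/M}^1\frac{d\theta}{b_2^2-\theta b_1^2}.$$

*Proof.* Necessity is the strict inequality in (4) for $q=b_1$ and $\tilde q=b_2$, solved for $L$.

Now let $L<L^*$. Place stations at $iL/n$ for $i=0,\dots,n-1$. Choose the factors such that the profile $\psi$ of the flow $b_1$ equals $M$ after each station. As $n\to\infty$, we have $\psi\to M$ uniformly behind the first station, and $\Lambda(L)\to\phi Lb_1^2/M$.

For $\tilde q=b_2$, the quotient $\theta$ decreases from $1$ to

$$\theta(L)=\frac{b_2^2-e^{\Lambda(L)}(b_2^2-b_1^2)}{b_1^2}.$$

The limit of this number exceeds $m/M$ because $L<L^*$. So both states are admissible for large $n$. The profiles of the intermediate flows lie between these two profiles. $\square$

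### 2.3 A Numerical Example on a Single Pipe

Following [8, Section 2.3], take pressure bounds of 40 and 60 bar and $\phi=3.0179\cdot10^4$ in SI units. The load is Gaussian with mean 180 and variance 9, and the level is $\alpha=0.9$.

The interval $[175.06,184.94]$ has probability above $0.9$ and gives $L^*\approx68.3$ km. Conversely, an interval of probability at least $0.9$ contains $[b_2-9.86,\,b_2]$ for some $b_2\ge183.84$. The integral formula shows that $L^*(b_2-9.86,b_2)$ decreases in $b_2$, and $L^*(173.98,183.84)\approx69.0$ km.

In [8], one station reaches this level on a pipe of 30 km. More stations reach it on 68 km, but no number of stations reaches it on 70 km.

## 3 Reliability on a Network of Pipes

### 3.1 The Model and an Obstruction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected directed graph without loops. Parallel edges are allowed. An edge $e$ is a pipe from $e^-$ to $e^+$ of length $L_e>0$, and we put $w_e=\sqrt{(M-m)/(\phi L_e)}$. Different friction constants can be absorbed into the lengths.

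On a nonempty set $\mathcal V_{\rm in}$ of *inflow nodes*, pressures $p_{0,v}\in[p_{\min},p_{\max}]$ are prescribed and the net supply is free. The set $\mathcal W=\mathcal V\setminus\mathcal V_{\rm in}$ consists of a nonempty set $\mathcal V_{\rm out}$ of *consumers* and possibly of further *junctions*. A load vector $b\in\mathbb R^{\mathcal V_{\rm out}}$ is extended by zero to the junctions. Throughout we assume:

**(H)** Every edge lies on a directed walk from an inflow node to a consumer or an inflow node.

A design on $\mathcal G$ consists of a design on each edge. A state for the load $b$ consists of states on the edges such that the pressure is continuous at the nodes, the inflow pressures have their prescribed values, and

$$(Aq)_v:=\sum_{e^+=v}q_e-\sum_{e^-=v}q_e=b_v\qquad(v\in\mathcal W).$$

The *feasible set* $F$ of a design is the set of loads that have an admissible state. By Lemma 1, the admissible states form a compact set, so $F$ is compact.

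For a random load $\xi$ and $\alpha\in(0,1)$, consider

$$\text{(OPT)}\qquad n(\alpha):=\min\big\{\text{number of stations of a design with }\mathbb P(\xi\in F)\ge\alpha\big\},$$

where $\min\emptyset=\infty$. This is (OPT 8) of [8], with the freedom to subdivide pipes by junctions. All covariance matrices below are positive definite.

A *trap* is a nonempty set $S\subseteq\mathcal W$ that no edge leaves. We write $\partial S$ for the set of edges entering $S$. By (H), every trap contains a consumer. The nodes from which no directed path leads to $\mathcal V_{\rm in}$ form a trap, unless there are none. So $\mathcal G$ has no trap exactly if a directed path leads from every consumer to an inflow node.

The next lemma is known, cf. [13, 11]. We include the short proof.

**Lemma 5.** *If two states of one design have loads $\tilde b\ge b$, then $\tilde\psi_v\le\psi_v$ at every node.*

*Proof.* Suppose that $S=\{v:\tilde\psi_v>\psi_v\}\subseteq\mathcal W$ is nonempty. By Lemma 1(i), we have $\tilde q_e<q_e$ on edges entering $S$ and $\tilde q_e>q_e$ on edges leaving $S$. There is at least one such edge. Hence $\sum_S\tilde b_v<\sum_Sb_v$, a contradiction. $\square$

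**Theorem 6.** *Let $S$ be a trap, let $t\in S$ be a consumer, and put $W_S=\sum_{e\in\partial S}w_e$. For every design, two feasible loads that differ only at $t$ differ by at most $2W_S$. If $\xi\sim\mathcal N(\mu,\Sigma)$, then every design satisfies*

$$\mathbb P(\xi\in F)\le2\,\Phi\Big(W_S\sqrt{(\Sigma^{-1})_{tt}}\Big)-1<1,$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Let $\tilde b\ge b$ be the two loads. By Lemma 5, we can apply Lemma 3 on every edge. No edge leaves $S$, so

$$\tilde b_t-b_t=\sum_{e\in\partial S}(\tilde q_e-q_e)\le2W_S.\tag{5}$$

Given the other loads, $\xi_t$ is Gaussian with variance $1/(\Sigma^{-1})_{tt}$. Among the intervals of length $2W_S$, the one centered at the conditional mean has the largest probability. $\square$

This obstruction is not caused by the negative values of a Gaussian load. The same proof gives a bound below $1$ whenever $\xi_t$ is independent of the other loads and has unbounded support, for example if it is log-normal.

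### 3.2 Routings

Let $\mathcal G_\lambda$ be the network with lengths $\lambda L_e$. Rescaling the space variable gives the following correspondence.

**(S)** A design on $\mathcal G_\lambda$ with feasible set $F$ corresponds to a design on $\mathcal G$ with the same factors and feasible set $\sqrt\lambda\,F$, and conversely.

We now describe the limits of designs as $\lambda\to\infty$. A *routing* is a pair $(c,s)$ with $c\in[0,\infty)^{\mathcal E}$, $s\in[p_{\min}/p_{\max},1]^{\mathcal V}$ and $s=1$ on $\mathcal V_{\rm in}$. For $y\in\mathbb R^{\mathcal V}$ write $(c*y)_e=c_e\,y_{e^-}$. The *served set* and the *cost* of a routing are

$$Z(c,s)=\big\{b\in\mathbb R^{\mathcal V_{\rm out}}:\ b=A(c*y)\text{ for some }y\text{ with }s\le y\le1\big\},$$

$$J(c,s)=\sum_{e:\,c_e>0}\frac{\phi L_e\,c_e^2}{M-m/s_{e^-}^2}\in[0,\infty].$$

One may think of $c_e$ as the largest flow on $e$, and of $y_v$ as the pressure at $v$ divided by its largest value. The set $Z$ is a polytope, possibly empty. For $r>0$ we have $Z(rc,s)=rZ(c,s)$ and $J(rc,s)=r^2J(c,s)$.

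**Lemma 7.** *Let $\lambda_j\to\infty$. Consider designs on $\mathcal G_{\lambda_j}$ with nonempty feasible sets $F_j$ and $n_j$ stations, where $n_j/\lambda_j\to J_0<\infty$. After passing to a subsequence, there is a routing with $J(c,s)\le J_0$ such that $Z(c,s)$ contains every accumulation point of every sequence $b^j\in F_j$.*

*Proof.* Let $\overline p_v^{\,j}$ and $\underline p_v^j$ be the largest and the smallest pressure at $v$ over the admissible states of the $j$-th design. With the numbers $k_e^j$ from Lemma 1, put

$$c_e^j=k_e^j\,\overline p_{e^-}^{\,j},\qquad s_v^j=\underline p_v^j/\overline p_v^{\,j}.$$

By Lemma 1(ii), the admissible flows are bounded uniformly in $j$, and they satisfy

$$q=c^j*y+O(\lambda_j^{-1/2}),\qquad y_v=p_v/\overline p_v^{\,j}\in[s_v^j,1].$$

In particular, $c^j$ is bounded. Pass to a subsequence with $(c^j,s^j)\to(c,s)$. The claim on accumulation points follows by taking limits in $Aq=b^j$.

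Fix an edge with $c_e>0$. Let $v=e^-$, and let $n_{j,e}$ be the number of stations on $e$. Let $(q,\psi)$ and $(\tilde q,\tilde\psi)$ be the restrictions to $e$ of admissible states that attain $\overline p_v^{\,j}$ and $\underline p_v^j$. Then $q\to c_e$ and $\theta(0)\to s_v^2$.

By (2), $\theta\to s_v^2$ uniformly on $[0,\lambda_jL_e-\sqrt{\lambda_j}]$. On this interval, $\psi=\tilde\psi/\theta\ge m/s_v^2-o(1)$. So each station there raises $\psi$ by at most $M-m/s_v^2+o(1)$. Comparing the jumps with the friction loss gives

$$\phi q^2\big(\lambda_jL_e-\sqrt{\lambda_j}\big)\le M-m+n_{j,e}\big(M-m/s_v^2+o(1)\big).$$

Since $n_{j,e}=O(\lambda_j)$, this forces $M-m/s_v^2>0$ and

$$\liminf_{j\to\infty}\frac{n_{j,e}}{\lambda_j}\ge\frac{\phi L_ec_e^2}{M-m/s_v^2}.$$

Summing over the edges yields $J(c,s)\le J_0$. $\square$

For the converse we need one construction and two standard tools.

*Sawtooth designs.* Fix a top level $\psi^*\in(m,M)$. Put $\bar\psi_v=\psi^*$ on $\mathcal W$ and $\bar\psi_v=p_{0,v}^2$ on $\mathcal V_{\rm in}$. On an edge $e$ of $\mathcal G_\lambda$, choose a floor in $[m,\psi^*)$ and a reference flow $\bar q_e>0$ with $\phi\lambda L_e\bar q_e^2\ge M$. Follow the profile of this flow, starting from $\bar\psi_{e^-}$.

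- If it starts below $\psi^*$, a station at $x=0$ lifts it to $\psi^*$.
- If it starts above $\psi^*$, it falls to $\psi^*$ on an initial stretch without stations.
- From then on, a station restores $\psi^*$ whenever the floor is reached, and once more at the end of the pipe.

This defines a design and an admissible *reference state* on $e$, which ends at $\psi^*$. Every profile is affine on the initial stretch. So for a state with admissible inlet value, it suffices to check the bounds from the point where the reference profile first equals $\psi^*$.

If $e^+$ is an inflow node, we modify the last part so that the reference state ends at $\bar\psi_{e^+}$. If $\bar\psi_{e^+}\ge\psi^*$, a further station at the end lifts the profile to this value. Otherwise, the final restoring station is placed earlier, and the profile falls from $\psi^*$ to $\bar\psi_{e^+}$ on a final stretch without stations. The initial and the final stretch together use a friction loss of at most $M-m$, so they fit into the pipe. The prescribed outlet value is admissible, so the bounds only need to be checked up to the point where the reference profile last equals $\psi^*$. We call the part between the first and the last such point the *middle part* of the edge. There the reference profile lies between the floor and $\psi^*$.

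*Markov chains.* Consider a continuous-time Markov chain on $Y\cup\mathcal V_{\rm in}$ with $Y\subseteq\mathcal W$. Suppose that it is stopped in $\mathcal V_{\rm in}$ and can reach $\mathcal V_{\rm in}$ from every node. Then its generator $Q$, restricted to $Y$, is invertible. The entry $(-Q^{-1})_{vv'}$ is the expected time spent in $v'$ when starting from $v$.

*The Poincaré–Miranda theorem* (see [9]). Let $G$ be a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$. If each $G_i$ is nonnegative on the lower $i$-th face and nonpositive on the upper $i$-th face, then $G$ has a zero.

**Lemma 8.** *Let $(c,s)$ be a routing of finite cost such that $Z(c,s)$ has an interior point in $\mathbb R^{\mathcal V_{\rm out}}$, and let $\varepsilon>0$. For all large $\lambda$ there is a design on $\mathcal G_\lambda$ with $F\supseteq Z(c,s)$ and at most $(J(c,s)+\varepsilon)\lambda$ stations.*

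*Proof. Part I: Unused nodes.* Call an edge *active* if $c_e>0$. Consider the chain that jumps from $e^-$ to $e^+$ at rate $c_e$ and is stopped in $\mathcal V_{\rm in}$. Let $X\subseteq\mathcal W$ be the set of nodes from which it cannot reach $\mathcal V_{\rm in}$, and put $Y=\mathcal W\setminus X$. No active edge leaves $X$.

Let $h(v)$ be the probability that the chain started in $v$ visits $X$. Then $h=1$ on $X$ and $h=0$ on $\mathcal V_{\rm in}$. Moreover, $\sum_{e^-=v}c_e(h(e^+)-h(v))=0$ for all $v\in\mathcal W$. For $b=A(c*y)\in Z(c,s)$ we get

$$\sum_{v\in\mathcal W}h(v)\,b_v=\sum_ec_e\,y_{e^-}\big(h(e^+)-h(e^-)\big)=\sum_{e^-\in\mathcal V_{\rm in}}c_e\,h(e^+).$$

The right-hand side does not depend on $b$. Since $Z(c,s)$ has an interior point, $h$ vanishes at all consumers. So $X$ consists of junctions, and the mass balance of $X$ shows that no active edge enters $X$.

We may therefore set $c_e=0$ inside $X$, which neither shrinks $Z$ nor increases $J$. Now no active edge meets $X$. Each $v\in Y$ is the tail of an active edge. As the cost is finite,

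$$s_*:=\min_{v\in Y}s_v>p_{\min}/p_{\max}.$$

Let $Q$ be the generator on $Y$. Put $z=-(Q^\top)^{-1}\mathbb 1>0$ on $Y$ and $z=0$ elsewhere. Then

$$A(c*z)=Q^\top z=-\mathbb 1\quad\text{on }Y.\tag{6}$$

*Part II: The design.* Choose $\eta\in(0,s_*/2)$ with

$$\frac m{(s_*-2\eta)^2}<\psi^*:=\frac M{(1+2\eta)^2}.$$

Inactive edges get no stations. An active edge gets the sawtooth design for $\bar q_e=c_e$, with two floors. The floor is $m/(s_{e^-}-2\eta)^2$ up to the point $\lambda L_e-\sqrt\lambda$, where an extra station restores $\psi^*$. From there on it is $m/(s_*-2\eta)^2$. The initial and final stretches have bounded length, so this point lies in the middle part for large $\lambda$.

The number of stations on $e$ is at most

$$\frac{\phi\lambda L_e\,c_e^2}{\psi^*-m/(s_{e^-}-2\eta)^2}+O(\sqrt\lambda).$$

If $\eta$ is small and $\lambda$ is large, the total is at most $(J(c,s)+\varepsilon)\lambda$.

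*Part III: The states on the edges.* Prescribe the node values $\psi_v=y_v^2\bar\psi_v$, with $y_v\in[s_v-\eta,1+\eta]$ on $Y$ and $y_v=1$ on $\mathcal V_{\rm in}$. On $X$, prescribe any values $\psi_v\in[m,M]$. By Lemma 1, this determines a state on every edge. The following estimates for $\lambda\to\infty$ are uniform in the node values.

On an inactive edge, the state is admissible and $q_e=O(\lambda^{-1/2})$.

On an active edge we apply Lemma 2, with the reference state as the first state. Then $\theta$ runs monotonically from $y_{e^-}^2$ to $y_{e^+}^2$, so

$$(s_*-\eta)^2\le\theta\le(1+\eta)^2.$$

By (2), for large $\lambda$ we also have $\theta\ge(s_{e^-}-2\eta)^2$ up to the point $\lambda L_e-\sqrt\lambda$. By the choice of $\psi^*$ and of the floors, the bounds hold on the middle part, so the state is admissible. Since $\omega\to0$, formula (1) gives $q_e=c_ey_{e^-}+o(1)$.

*Part IV: The mass balance.* Let $b=A(c*y^0)\in Z(c,s)$ with $s\le y^0\le1$, and put $\delta=\eta/\max_v z_v$. Consider $G=Aq-b$ on the box

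$$|y_v-y_v^0|\le\delta z_v\quad(v\in Y),\qquad m\le\psi_v\le M\quad(v\in X).$$

For $v\in Y$, Part III gives $G_v=\big(A(c*(y-y^0))\big)_v+o(1)$. The linear term is nondecreasing in every $y_{v'}$ with $v'\neq v$. By (6), it is therefore at most $-\delta$ on the upper $v$-face and at least $\delta$ on the lower $v$-face.

For $v\in X$, the incident edges have no stations. Hence $G_v\le0$ if $\psi_v=M$, and $G_v\ge0$ if $\psi_v=m$.

So $G$ has a zero once $\lambda$ exceeds a bound that does not depend on $b$. By Part III, this zero is an admissible state for $b$. $\square$

### 3.3 The Minimal Number of Compressor Stations

**Theorem 9.** *If $\mathcal G$ has no trap, then every bounded set of loads lies in the feasible set of some design. In particular, $n(\alpha)<\infty$ for every load distribution and every $\alpha<1$.*

*Proof.* Every edge lies on a directed walk from $\mathcal V_{\rm in}$ to $\mathcal V_{\rm in}$. Adding unit flows along such walks gives $g>0$ with $Ag=0$.

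Choose $s$ and $y^0$ equal to $1$ on $\mathcal V_{\rm in}$, with $p_{\min}/p_{\max}<s_v<y_v^0<1$ on $\mathcal W$. Put $c_e=g_e/y^0_{e^-}$. Then $J(c,s)<\infty$. For $y$ equal to $1$ on $\mathcal V_{\rm in}$ we have $A(c*y)=Q^\top(y-y^0)$, where $Q$ is the invertible generator on $\mathcal W$ for the rates $c$.

Hence $Z(c,s)$ contains a ball of some radius $r>0$ around $0$. By Lemma 8 and (S), for every large $\lambda$ some design on $\mathcal G$ serves the ball of radius $r\sqrt\lambda$. $\square$

A planner may also be free to choose the direction in which each pipe is compressed.

**Corollary 10.** *Let $\xi\sim\mathcal N(\mu,\Sigma)$. An undirected network has an orientation satisfying* (H) *with $n(\alpha)<\infty$ for all $\alpha<1$ if and only if the graph obtained by identifying its inflow nodes has no bridge.*

*Proof.* By Robbins' theorem [10], a connected graph without bridges has a strongly connected orientation. Such an orientation satisfies (H) and has no trap, so Theorem 9 applies.

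If there is a bridge, (H) forces it to point away from the inflow nodes. The nodes behind it form a trap, so Theorem 6 applies. $\square$

Let $n_\lambda(\alpha)$ be the value of (OPT) on $\mathcal G_\lambda$, and let $\mathcal B_\Sigma=\{b:b^\top\Sigma^{-1}b\le1\}$. Define

$$\Gamma(\alpha)=\inf\big\{J(c,s):\mathbb P(\xi\in Z(c,s))\ge\alpha\big\},\qquad\Gamma_\Sigma=\inf\big\{J(c,s):\mathcal B_\Sigma\subseteq Z(c,s)\big\}.$$

Both problems have $|\mathcal E|+|\mathcal W|$ real variables and no integer variables.

**Theorem 11.** *Assume that $\mathcal G$ has no trap.*

(i) *If $\xi$ has a density on $\mathbb R^{\mathcal V_{\rm out}}$, then for every $\alpha\in(0,1)$*

$$\lim_{\lambda\to\infty}\frac{n_\lambda(\alpha)}{\lambda}=\Gamma(\alpha)\in(0,\infty).$$

(ii) *If $\xi\sim\mathcal N(\mu,\Sigma)$, then on the fixed network $\mathcal G$*

$$\lim_{\alpha\to1}\frac{n(\alpha)}{\ln\frac1{1-\alpha}}=2\,\Gamma_\Sigma\in(0,\infty).$$

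*Proof.* Multiples of the routing in the proof of Theorem 9 show that both constants are finite. They are positive because $Z(c,s)$ lies in a ball of radius $O(\sqrt{J(c,s)})$ around $0$.

(i) A polytope of positive probability has an interior point. So Lemma 8 gives $\limsup n_\lambda(\alpha)/\lambda\le\Gamma(\alpha)$.

For the lower bound, apply Lemma 7 to optimal designs along a sequence that realizes the limit inferior. Every load that lies in infinitely many $F_j$ belongs to $Z(c,s)$. Hence

$$\mathbb P(\xi\in Z(c,s))\ge\limsup_j\mathbb P(\xi\in F_j)\ge\alpha.$$

So the limit inferior is at least $J(c,s)\ge\Gamma(\alpha)$.

(ii) Put $\lambda=2\ln\frac1{1-\alpha}$. By (S), $n(\alpha)$ is the smallest number of stations of a design on $\mathcal G_\lambda$ with

$$\mathbb P\big(\xi/\sqrt\lambda\notin F\big)\le e^{-\lambda/2}.\tag{7}$$

For $r>1$, the Gaussian tail satisfies $\mathbb P(\xi/\sqrt\lambda\notin r\mathcal B_\Sigma)=e^{-r^2\lambda/2+o(\lambda)}$. Thus $F\supseteq r\mathcal B_\Sigma$ implies (7) for large $\lambda$. Lemma 8 gives $\limsup n(\alpha)/\lambda\le r^2\Gamma_\Sigma$, and we let $r\to1$.

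For the lower bound, apply Lemma 7 as in (i). Let $K$ be a closed ball of positive radius in the interior of $\mathcal B_\Sigma$, so that $K\subseteq r\mathcal B_\Sigma$ for some $r<1$. The formula for the Gaussian density gives

$$\mathbb P\big(\xi/\sqrt\lambda\in K\big)\ge e^{-r^2\lambda/2-o(\lambda)}>e^{-\lambda/2}$$

for large $\lambda$. By (7), $K$ meets $F_j$ for all large $j$, and so $K$ meets $Z(c,s)$. Since $K$ was arbitrary and $Z(c,s)$ is closed, we get $\mathcal B_\Sigma\subseteq Z(c,s)$. Therefore $\liminf n(\alpha)/\lambda\ge\Gamma_\Sigma$. $\square$

### 3.4 An Example on a Ring

Add a return pipe of the same length to the example of Section 2.3. Let $c_1$ belong to the supply pipe, $c_2$ to the return pipe and $s$ to the consumer. Then

$$Z=[c_1-c_2,\ c_1-sc_2],\qquad J=\phi L\Big(\frac{c_1^2}{M-m}+\frac{c_2^2}{M-m/s^2}\Big).$$

The choice $s=0.72$, $c_2=9.88/0.28$ and $c_1=175.06+c_2$ gives $Z=[175.06,184.94]$ and $J/L\approx7.41\cdot10^{-5}$ per metre.

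The level $0.9$, which a single pipe cannot reach at 70 km, is now reached at every distance. Over long distances, fewer than 7.5 stations per 100 km suffice for both pipes together. For comparison, the deterministic load 180 needs about 4.9 stations per 100 km on a single pipe.

## 4 Tolerable Fluctuations on Long Networks with Traps

Fix $\alpha\in(0,1)$. Let $\xi=\mu+\sigma\zeta$, where $\mu_v>0$ for all consumers and $\zeta\sim\mathcal N(0,\Sigma)$. Define

$$\sigma^*(\lambda)=\sup\big\{\sigma>0:\text{some design on }\mathcal G_\lambda\text{ satisfies }\mathbb P(\xi\in F)\ge\alpha\big\}.$$

Without traps, $\sigma^*(\lambda)=\infty$ by Theorem 9. With traps, the behavior depends on whether the mean load can be delivered while one pipe into each trap stays idle:

**(I)** There is a flow $f\ge0$ with $Af=\mu$ such that every trap $S$ has an edge $e\in\partial S$ with $f_e=0$.

**Theorem 12.** *Assume that $\mathcal G$ has a trap, and let $N=|\mathcal W|$. There are constants $C_1,C_2>0$ such that the following holds for all large $\lambda$.*

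(i) *If* (I) *holds, then $C_1\lambda^{-N/2}\le\sigma^*(\lambda)\le C_2\lambda^{-1/2}$.*

(ii) *If* (I) *fails, then $e^{-C_1\lambda}\le\sigma^*(\lambda)\le e^{-C_2\lambda}$.*

*Proof. Part I: Upper bounds.* On $\mathcal G_\lambda$ we have $w_e=O(\lambda^{-1/2})$. So Theorem 6 gives $\sigma^*(\lambda)=O(\lambda^{-1/2})$ in both cases.

Let (I) fail. We claim that there is $\delta>0$ with the following property: if $q\ge-\delta$ and $\|Aq-\mu\|_1\le\delta$, then some trap $S$ has $q_e\ge\delta$ for all $e\in\partial S$.

Otherwise there are counterexamples $q^j$ for numbers $\delta_j\to0$. Along a subsequence, the set $I=\{e:q_e^j<\delta_j\}$ is constant. It meets $\partial S$ for every trap $S$. Replacing $q^j$ by zero on $I$ shows that $\mu$ lies in the closure of the cone $\{Af:f\ge0,\ f=0\text{ on }I\}$. This cone is finitely generated and hence closed. So (I) holds, a contradiction.

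Now let $\lambda$ be large, and let a design reach the level $\alpha$ for some $\sigma$. All admissible flows satisfy $q\ge-\delta$ by Lemma 1. Since $\sigma=O(\lambda^{-1/2})$, we also have $\mathbb P(\|\xi-\mu\|_1>\delta)\le\alpha/2$. Let $F_S$ be the compact set of loads that have an admissible state with $q\ge\delta$ on $\partial S$. By the claim,

$$\sum_{S\text{ trap}}\mathbb P(\xi\in F_S)\ge\alpha/2.$$

Choose a consumer $t\in S$. By Lemma 5, (4) and the identity in (5), two loads in $F_S$ that differ only at $t$ differ by at most

$$\sum_{e\in\partial S}w_e\sqrt{\beta\big(\phi\lambda L_e\delta^2/M\big)}\le e^{-C\lambda},$$

where $C>0$ does not depend on the design. Conditioning on the other loads gives $\mathbb P(\xi\in F_S)=O(e^{-C\lambda}/\sigma)$. This proves the upper bound in (ii).

*Part II: A design.* There is a flow $g>0$ with $Ag=\mu$. To obtain it, send a small amount along one walk from (H) for each edge, and deliver the rest of $\mu$ along directed paths.

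In case (ii), put $\bar q=g$. In case (i), put $\bar q=(1-\tau)f+\tau g$ with $\tau=\tau_0\lambda^{-1/2}$, where $\tau_0$ is fixed such that $\phi L_e\tau_0^2g_e^2\ge M$ for all $e$. In both cases, for large $\lambda$, we have $A\bar q=\mu$ and $\phi\lambda L_e\bar q_e^2\ge M$.

Choose $\eta\in(0,\frac1{10}]$ with $m/(1-\eta)^2<M/(1+\eta)^2$. On each edge, take the sawtooth design for $\bar q_e$ with these two numbers as floor and top level. Let $\omega_e$ be the number from Lemma 2 for the reference state. The reference profile lies in $[m,M]$, so

$$\exp\big(-\phi\lambda L_e\bar q_e^2/m\big)\le\omega_e\le1.\tag{8}$$

Prescribe $\psi_v=y_v^2\bar\psi_v$ with $y=1+z$, where $|z_v|\le\eta$ on $\mathcal W$ and $z=0$ on $\mathcal V_{\rm in}$. Since $\theta$ is monotone, all edge states are admissible. By (1), $q_e=\bar q_er_e$ with

$$r_e=\sqrt{y_{e^-}^2+\omega_e\big(y_{e^-}^2-y_{e^+}^2\big)}\in[0.64,\,1.27].$$

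This can be written as

$$q_e-\bar q_e=(\bar q_e+\gamma_e)\,z_{e^-}-\gamma_e\,z_{e^+},\qquad\gamma_e=\bar q_e\omega_e\,\frac{y_{e^-}+y_{e^+}}{r_e+y_{e^-}}\in\big[\tfrac12\bar q_e\omega_e,\ 2\bar q_e\omega_e\big].$$

Thus the mass balance $Aq=b$ is equivalent to

$$Q(z)^\top z=b-\mu.\tag{9}$$

Here $Q(z)$ is the generator on $\mathcal W$ of the chain that crosses $e$ forward at rate $\bar q_e+\gamma_e$ and backward at rate $\gamma_e$, and that is stopped in $\mathcal V_{\rm in}$.

*Part III: Lower bounds.* The total jump rate at each node is at most a constant $C_0$. Suppose that from every node a path leads to $\mathcal V_{\rm in}$ along which all rates are at least $\rho$. Run the chain with a Poisson clock of rate $C_0$. In any $N$ consecutive ticks, it is stopped with probability at least $(\rho/C_0)^N$. The expected time until it is stopped is therefore at most

$$T=\frac N{C_0}\Big(\frac{C_0}\rho\Big)^N.$$

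Hence $(Q(z)^\top)^{-1}$ has norm at most $T$ on $\ell^1$.

If $\|b-\mu\|_1\le\eta/T$, the continuous map $z\mapsto(Q(z)^\top)^{-1}(b-\mu)$ sends the cube $[-\eta,\eta]^{\mathcal W}$ into itself. By Brouwer's theorem, (9) has a solution in this cube, and so $b\in F$. Choosing $r$ with $\mathbb P(\|\zeta\|_1\le r)\ge\alpha$, we obtain

$$\sigma^*(\lambda)\ge\frac{\eta}{rT}.$$

It remains to find $\rho$. In case (ii), all rates are at least $e^{-O(\lambda)}$ by (8), which gives the claim.

In case (i), the forward rate on $e$ is at least $\tau g_e$. On edges with $f_e=0$, the product $\lambda\bar q_e^2$ is constant. By (8), the backward rate on these edges is also at least a constant multiple of $\tau$. Consider the nodes that cannot reach $\mathcal V_{\rm in}$ by these two kinds of moves. If there were any, they would form a trap with $f>0$ on all entering edges, contrary to (I). So we can take $\rho$ to be a constant multiple of $\lambda^{-1/2}$, and the proof is complete. $\square$

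**Remark 13.** With a single consumer, (I) holds if and only if at least two edges enter every trap. Indeed, a sole entering edge must carry the load, while a directed path to the consumer enters each trap only once. With several consumers this is not sufficient. A counterexample has the inflow node $v_0$, the consumers $v_1,v_2,v_3$ and the edges $v_0v_1$, $v_0v_2$, $v_1v_3$, $v_2v_3$.

All three regimes already occur on two nodes:

| Pipes between inflow node and consumer | $\sigma^*(\lambda)$ |
|---|---|
| one supply pipe | $e^{-\Theta(\lambda)}$ |
| two supply pipes | $\Theta(\lambda^{-1/2})$ |
| one supply pipe and one return pipe | $\infty$ |

**Remark 14.** As in [8], the model allows gas to pass a station backward. Forbidding this can only shrink the feasible sets, and in all states constructed above the flow through every station is positive. Theorems 4, 6, 9, 11 and 12 therefore remain valid under that restriction.

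## 5 Conclusion and Open Problems

In the stationary model with fixed ratios, nondegenerate Gaussian loads and assumption (H), the directed graph alone decides whether every probability level can be reached. Without a trap, the failure probability can be made exponentially small in the number of stations, and Theorem 11 gives the exact rate. With a trap, the failure probability is bounded away from zero.

Several questions remain open. The exponents in Theorem 12(i) agree only for $N=1$, and we have not determined the rate in Theorem 12(ii) or the complexity of deciding (I). We have counted stations and ignored the fuel that recirculation consumes. Finally, the obstructions rely on the ratios being fixed in advance. It would be useful to know how few stations with pressure feedback are enough to replace a return path.

## References

[1] D. Aßmann, F. Liers, and M. Stingl. Decomposable robust two-stage optimization: An application to gas network operations under uncertainty. *Networks*, 2019. doi:10.1002/net.21871.

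[2] M. Chertkov, S. Backhaus, and V. Lebedev. Cascading of fluctuations in interdependent energy infrastructures: Gas-grid coupling. arXiv:1411.2111, 2014.

[3] M. Chertkov, M. Fisher, S. Backhaus, R. Bent, and S. Misra. Pressure fluctuations in natural gas networks caused by gas-electric coupling. arXiv:1507.06601, 2015.

[4] V. Dvorkin, A. Ratha, P. Pinson, and J. Kazempour. Stochastic control and pricing for natural gas networks. arXiv:2010.03283, 2020.

[5] S. Göttlich, M. Schuster, and A. Ulke. On the existence of steady states for blended gas flow with non-constant compressibility factor on networks. arXiv:2602.08481, 2026.

[6] C. Gotzes, H. Heitsch, R. Henrion, and R. Schultz. On the quantification of nomination feasibility in stationary gas networks with random load. *Math. Methods Oper. Res.*, 84:427–457, 2016.

[7] M. Gugat and M. Schuster. Stationary gas networks with compressor control and random loads: Optimization with probabilistic constraints. *Math. Probl. Eng.*, Article ID 7984079, 2018.

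[8] M. Gugat, M. Schuster, and J. Sokolowski. The location problem for compressor stations in pipeline networks. *Math. Mech. Complex Syst.*, 12(4):507–546, 2024. Numbering follows the preprint hal-04396625.

[9] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104(6):545–550, 1997.

[10] H. E. Robbins. A theorem on graphs, with an application to a problem of traffic control. *Amer. Math. Monthly*, 46(5):281–283, 1939.

[11] M. K. Singh and V. Kekatos. Natural gas flow solvers using convex relaxation. arXiv:1906.01711, 2019.

[12] K. Sundar, S. Misra, A. Zlotnik, and R. Bent. Robust gas pipeline network expansion planning to support power system reliability. arXiv:2101.10398, 2021.

[13] M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows. arXiv:1504.00910, 2015.
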